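# Averaging Unlabeled Centers in Private Data Analysis

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the cost of averaging in the sample and aggregate framework when the estimates are unordered sets of $k$ cluster centers in $\mathbb{R}^\ell$. The *center of attention* of Nissim, Raskhodnikova and Smith has error and sensitivity proportional to the spread $r$ of the estimates. Unlike an average, it does not become less sensitive as the number $m$ of estimates grows.

We show that there is a topological reason for this. For $\ell\ge2$, every aggregation function whose sensitivity tends to zero with $m$ has error $\Omega(\sqrt{k\min(k,\ell)})\cdot r$. We then give a polynomial-time aggregation with error $O(kr)$ and sensitivity $O(kr/m)$. It needs no separation between the centers, and its bounds do not depend on the dimension. Both bounds are optimal when $\ell=\Omega(k)$. We apply it to the private release of cluster centers and to the extension of multiple-valued Lipschitz maps.

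**Keywords:** differential privacy, sample and aggregate, smooth sensitivity, clustering, Wasserstein distance, label switching.

## 1 Introduction

Sample and aggregate, introduced by Nissim, Raskhodnikova and Smith [14], turns an arbitrary estimator into a differentially private one. The estimator is run on $m$ small samples of the database. An aggregation function combines the $m$ answers, and noise is added according to the smooth sensitivity of that function.

The main examples in [14] are $k$-means clustering and mixtures of Gaussians. There each answer is a set of $k$ points of $\mathbb{R}^\ell$, and the points carry no labels. The center of attention handles this by returning one of the answers. If most answers lie within distance $r$ of the truth, its sensitivity is $O(r)$, however large $m$ is. The resulting noise has length of order $\sqrt{k\ell}\,r/\epsilon$.

For ordinary vectors one would average, and obtain sensitivity $O(r/m)$. We ask whether unlabeled centers can be averaged too, and at what cost in accuracy.

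The obvious rule matches every answer to a reference answer and averages the matched points. It works when the centers are far apart. In general it fails, because matchings need not be consistent. Take $k$ equally spaced points on the unit circle and rotate them slowly through the angle $2\pi/k$. The set returns to itself and never moves far, yet every point has taken the place of its neighbor.

**The Price of Averaging.** We show that this example defeats every rule, not just the obvious one. A rule with small sensitivity must sometimes place a point near the middle of the circle, far from all its inputs. In high dimension the plane of the circle can turn as well, and this forces all $k$ points toward the middle at once.

**An Optimal Average.** We also show that nothing worse can happen. Our aggregation repairs one of the answers by local search. It then collapses the points in each region where the answers disagree about the matching. Averaging over the threshold for disagreement makes the result stable.

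### 1.1 Bias and Sensitivity

A *configuration* is a multiset of $k$ points. As in [14], configurations in $\mathbb{R}^\ell$ are compared by the Wasserstein distance
$$d_{\mathsf W}(u,v)=\min_{\pi\in S_k}\Big(\sum_{j=1}^k|u_j-v_{\pi(j)}|^2\Big)^{1/2}.$$
We call this metric space $\mathcal M_{k,\ell}$.

**Notation.** Two lists are *neighbors* if they differ in one entry. The local sensitivity $LS_g(z)$ is the supremum of $d(g(z),g(z'))$ over the neighbors $z'$ of $z$. A function $S\ge LS_g$ is a *$\beta$-smooth upper bound* if $S(z)\le e^\beta S(z')$ for all neighbors. All balls are closed. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

**Definition 1.1.** *Let $\mathcal M$ be a metric space. A function $g:\mathcal M^m\to\mathcal M$ has* bias $\alpha$ *and* sensitivity $\sigma$ *if, whenever at least $2m/3$ entries of $z$ lie in a ball $\mathcal B(c,r)$ with $r\ge0$,*
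$$d(g(z),c)\le\alpha r\qquad\text{and}\qquad LS_g(z)\le\sigma r .$$

This is the notion of good aggregation in [14], with its two constants made explicit. The center of attention has bias $3$ and sensitivity $O(1)$.

### 1.2 Our Results

**Theorem 1.2.** *Let $\ell\ge2$, and let $J$ be an integer with $1\le J\le\max\{1,\min(k,\lfloor\ell/2\rfloor-1)\}$. For any $m$, if $g:\mathcal M_{k,\ell}^m\to\mathcal M_{k,\ell}$ has bias $\alpha$ and sensitivity $\sigma$, then*
$$\alpha\ge\frac{\sqrt{kJ}}8\qquad\text{or}\qquad\sigma>\frac1{160}\min\Big\{1,\frac{\sqrt k}{J^2}\Big\}.$$

**Theorem 1.3 (Main).** *For all $k,\ell$ and all $m\ge40$, there is a function $g:\mathcal M_{k,\ell}^m\to\mathcal M_{k,\ell}$ with bias $O(k)$ and sensitivity $O(k/m)$.*

*If the entries range over a set of diameter $\Lambda$, then for every $\beta>0$ there is a $\beta$-smooth upper bound $S$ on $LS_g$ such that*
$$S(z)=O(k/m)\cdot\big(r+\Lambda e^{-\beta m/15}\big)$$
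*whenever at least $2m/3$ entries of $z$ lie in a ball of radius $r$. Both $g$ and $S$ are computed with polynomially many arithmetic operations and distance evaluations.*

So for $\ell=\Omega(k)$, the least bias compatible with vanishing sensitivity is $\Theta(k)$.

The factor $k$ in the sensitivity is then optimal as well, for large $m$. Indeed, suppose $\sigma=L/m$ and all entries lie in $\mathcal B(c,r)$. Replacing the entries by $c$ one at a time shows that $d(g(z),c)\le Lr$. The proof of Theorem 1.2 uses only lists with no outliers, so $L=\Omega(k)$.

Theorem 1.2 also gives a range in which the center of attention is optimal. Aggregating and then adding Gaussian noise yields, at constant privacy parameters, the error bound $(\alpha+\sigma\sqrt{k\ell})r$. For $2\le\ell\le k^{1/4}$, no aggregation function improves this bound by more than a constant factor, for any $m$.

Our results have three limitations.

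- For $2\le\ell\ll k$, the optimal bias is left between $\sqrt{k\ell}$ and $k$.
- Theorem 1.2 concerns deterministic aggregation functions, as used in [14]. It is not a lower bound for all private algorithms.
- The absolute constants in Theorem 1.3 are large.

### 1.3 Earlier Work

Private aggregation of Euclidean vectors is well understood [15, 18]. For unordered tuples, Cohen et al. [4] and Tsfadia et al. [18] obtain the benefit of averaging by assuming that the centers are well separated. Arbas, Ashtiani and Liaw [2] need no separation. Like [14], they select one answer and mask it, so the noise does not decrease with $m$. Gu et al. [10] compute private Wasserstein barycenters with an additive error that scales with the domain.

Barycenters are Lipschitz in spaces of nonpositive curvature [17]. The space $\mathcal M_{k,\ell}$ is not of this kind when $k,\ell\ge2$, and its barycenters can jump. For persistence diagrams, Munch et al. [13] avoid such jumps by returning a distribution over diagrams.

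Almgren [1, 5] embedded $\mathcal M_{k,\ell}$ as a Lipschitz retract of a Euclidean space. Averaging there and retracting gives a stable mean, with constants that depend on both $k$ and $\ell$. We know of no earlier bound that is polynomial in $k$ and free of $\ell$, and of no earlier lower bound that grows with $k$. The observation that topology can obstruct averaging goes back to Eckmann [8] and Chichilnisky and Heal [3]. Their obstructions vanish here, since $\mathcal M_{k,\ell}$ is contractible, and ours is quantitative.

Our algorithm borrows three ideas. Covering a bad set by balls of small total radius is the idea of Cartan's lemma and of the ball constructions of Jerrard [11] and Sandier [16]. Lemma 3.3 follows the comparison arguments of regularity theory. Averaging order statistics to make them insensitive appears in [14], and discounting outliers by their distances to other entries appears in [18].

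## 2 The Price of Averaging

In this section we prove Theorem 1.2. Suppose that $\alpha<\sqrt{kJ}/8$ and $\sigma\le\frac1{160}\min\{1,\sqrt k/J^2\}$. Set $r=4/\sqrt k$.

For a unit vector $u$ in a complex space, let $z(u)$ be the regular polygon $\{\zeta u:\zeta^k=1\}$. For every $\lambda\in\mathbb C$ with $|\lambda|=1$ we have $d_{\mathsf W}(z(\lambda u),z(u))\le\pi/\sqrt k<r$.

The *phase* of a tuple of nonzero complex numbers is $\prod_i\zeta_i/|\zeta_i|$. If two tuples of at most $k$ numbers have all moduli at least $1/4$, then their phases differ by at most
$$4\sum_i|\zeta_i-\zeta_i'|\le4\sqrt k\,\Big(\sum_i|\zeta_i-\zeta'_i|^2\Big)^{1/2}.\tag{1}$$
In particular, if the tuples are within distance $\sigma r$, their phases differ by at most $16\sigma\le1/10$.

**Claim 2.1.** *Let $\Pi$ be a product of finitely many finite sets. Let $\phi$ map $\Pi$ to the unit circle, so that the values on neighbors make an angle less than $\pi/2$. Then $\phi=e^{\mathrm i\theta}$ for a real function $\theta$ whose values on neighbors differ by less than $\pi/2$. This* lift *is unique up to adding a multiple of $2\pi$.*

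*Proof.* Define $\theta$ by summing angle increments along a path from a base point. Around a cycle of length three or four, the sum is a multiple of $2\pi$ of absolute value less than $2\pi$, so it is zero. We may therefore swap consecutive changes of different entries and merge consecutive changes of the same entry. Hence the sum does not depend on the path. Uniqueness holds because $\Pi$ is connected. □

### 2.1 A Motivating Example: Polygons in the Plane

We first treat $J=1$. Identify a plane in $\mathbb R^\ell$ with $\mathbb C$. For a large integer $N$, put $z_n=z(e^{2\pi\mathrm in/(kN)})$, so that $z_N=z_0$. Let $\Pi$ be the set of all lists with entries among the $z_n$.

All entries lie in $\mathcal B(z_0,r)$, and $\alpha r<1/2$. So every output point, projected to the plane, has modulus above $1/2$. Let $\phi$ be the phase of the projected output. By (1) and Claim 2.1, $\phi$ has a lift $\theta$ on $\Pi$.

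On the constant list $(z_n,\dots,z_n)$ the output is $z_n$, whose phase is $(-1)^{k-1}e^{2\pi\mathrm in/N}$. Change the entries to $z_{n+1}$ one at a time. The intermediate lists lie within $2\pi/(N\sqrt k)$ of $z_n$. By (1), their phases stay in an arc of length $O(\alpha/N)$. Thus $\theta$ increases by exactly $2\pi/N$.

After $N$ such stages we are back at the first list, and $\theta$ has increased by $2\pi$. This is a contradiction.

### 2.2 Turning the Plane: Proof of Theorem 1.2

Now let $J\ge2$, so that $J\le k$ and $\mathbb C^{J+1}\subseteq\mathbb R^\ell$. We use the following theorem.

**Fact 2.2 (Dold [6]).** *If a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.*

**The inputs.** Triangulate the space $\mathbb{CP}^J$ of complex lines, which has real dimension $2J$. For each vertex $v$, choose a polygon $z_v$ in the line $v$. Take the triangulation so fine that $d_{\mathsf W}(z_v,z(u))\le r$ whenever $v$ is a vertex of a simplex containing the line $[u]$.

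Fix an order on the vertices. Given a line $y$ with barycentric coordinates $(y_v)$, divide $[0,m]$ into consecutive intervals of lengths $my_v$. Draw a list with independent entries, where entry $i$ is $z_v$ with probability equal to the length of the overlap of $[i-1,i]$ with the interval of $v$.

The distribution $\mu_y$ of this list is continuous in $y$. Its support $\Pi_y$ is a product set. There are at most $2J$ division points, so at most $2J$ factors of $\Pi_y$ have more than one element. All entries lie in $\mathcal B(z(u),r)$, where $y=[u]$. Therefore the outputs of $g$ on $\Pi_y$ are within $2J\sigma r$ of each other.

**A gap among the output points.** For an output $a$, put $\zeta_i=\langle a_i,u\rangle$, indexed so that $|\zeta_1|\le\dots\le|\zeta_k|$. Let $q_i$ be $|\zeta_i|$ clipped to $[1/4,1/2]$, and let $q_0=1/4$. Define the gaps $\gamma_j=q_{j+1}-q_j$ for $0\le j<J$. They depend only on the list and on $y$, and they are continuous in $y$.

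On $\Pi_y$ we have $d_{\mathsf W}(a,z(u))^2\le\alpha^2r^2<J/4$. Each $i$ with $|\zeta_i|\le1/2$ contributes at least $1/4$ to this sum. Hence $|\zeta_J|>1/2$, and $\sum_j\gamma_j=1/4$. It follows that the open sets
$$U_j=\{y:\mathbb E_{\mu_y}\gamma_j>1/(5J)\},\qquad0\le j<J,$$
cover $\mathbb{CP}^J$.

Each sorted modulus $|\zeta_i|$ is a 1-Lipschitz function of $a$. So $\gamma_j$ varies on $\Pi_y$ by at most $4J\sigma r\le1/(10J)$. For $y\in U_j$, every list in $\Pi_y$ therefore has $\gamma_j>1/(10J)\ge4\sigma r$.

**The phase of the outer points.** For $[u]\in U_j$ and a list in $\Pi_{[u]}$, let $\phi$ be the phase of $\zeta_{j+1},\dots,\zeta_k$. These numbers have modulus above $1/4$. An optimal matching between the outputs on neighboring lists moves each point by at most $\sigma r$. By the gap, it matches outer points to outer points.

By (1) and Claim 2.1, $\phi$ has a lift $\theta$ on $\Pi_{[u]}$. Put
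$$\Phi_j(u)=\exp\big(\mathrm i\,\mathbb E_{\mu_{[u]}}\theta\big).$$
This does not depend on the choice of lift, and $\Phi_j(\lambda u)=\bar\lambda^{\,k-j}\Phi_j(u)$ for $|\lambda|=1$.

The function $\Phi_j$ is continuous. To see this, let $u'\to u$. Eventually $\Pi_{[u]}\subseteq\Pi_{[u']}$. The phases converge on $\Pi_{[u]}$, and so do the lifts, once normalized at one list. On the remaining lists the lifts are bounded, and their total probability tends to zero.

**The contradiction.** Let $(\chi_j)$ be a partition of unity subordinate to $(U_j)$. The vector $(\chi_j([u])\Phi_j(u))_{j<J}\in\mathbb C^J$ is never zero. Normalizing it gives a continuous map $S^{2J+1}\to S^{2J-1}$.

Take a prime $p>k$. Let a $p$-th root of unity $\lambda$ act on the source by multiplication, and on coordinate $j$ of the target by $\bar\lambda^{\,k-j}$. The map is equivariant. Both actions are free, because $1\le k-j\le k$. This contradicts Fact 2.2. □

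## 3 A Stable Mean for Unlabeled Points

In this section there are no outliers, and the points lie in an arbitrary normed space $Y$. For multisets of equal size, $W_1$ is the least total length of a perfect matching. A matching is *optimal* if it attains $W_1$. Similarly, $W_\infty$ is the least possible length of the longest edge. We write $\mathrm{TV}$ for total variation distance.

**Theorem 3.1.** *There is a map* $\mathrm{mean}$ *from finitely supported distributions on configurations to configurations. It sends a point mass at $v$ to $v$, and*
$$W_\infty(\mathrm{mean}(P),\mathrm{mean}(P'))=O(\Delta)\cdot\mathrm{TV}(P,P'),$$
*where $\Delta$ is the $W_1$-diameter of the union of the two supports.*

*For every $N$, one can compute $\mathrm{mean}(P)$ in time polynomial in $N$, $k$ and the size of the support, with $W_\infty$-error $O(1/N)$ times the $W_1$-diameter of the support.*

The constants here do not depend on $k$. The factor $k$ in Theorem 1.3 comes from the inequalities $d_{\mathsf W}\le\sqrt k\,W_\infty$ and $W_1\le\sqrt k\,d_{\mathsf W}$. They give
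$$d_{\mathsf W}(\mathrm{mean}(P),\mathrm{mean}(P'))=O(k)\cdot\mathrm{diam}_{d_{\mathsf W}}(\operatorname{supp}P\cup\operatorname{supp}P')\cdot\mathrm{TV}(P,P').\tag{2}$$

We call the configurations in the support of $P$ *inputs*, and their points *data points*.

**Measuring disagreement.** For every ordered pair $\omega=(u,v)$ of configurations, fix an optimal matching that depends only on the pair. Let $Z_\omega$ be the set of points of $u$ and $v$.

Define a measure $\tau_\omega$ on $Z_\omega$ as follows. Each edge $e$ of the matching puts mass $2000\,(|e|+W_1(u,v)/k)$ on each of its endpoints. The total mass is $8000\,W_1(u,v)$. For $x\in Y$, let
$$\rho_\omega(x)=\max_{T\ge0}\big(\tau_\omega(B(x,T))-T\big).$$
This function is nonnegative and 1-Lipschitz. Informally, $u$ and $v$ look alike around $x$ at every scale above $\rho_\omega(x)$. Precisely,
$$\tau_\omega(B(x,T))\le2T\qquad\text{for all }T\ge\rho_\omega(x).\tag{3}$$

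Probabilities over $\omega$ refer to $P\times P$. Let $\rho_P(x)$ be the least $t$ with $\Pr[\rho_\omega(x)\le t]\ge0.9$. This function is also 1-Lipschitz.

### 3.1 Comparing Configurations Locally

Fix $x\in Y$ and $T\ge0$, and put $\psi(y)=\max(0,T-|y-x|)$. Then $\min\{|y-y'|,\ \psi(y)+\psi(y')\}$ is a pseudometric on $Y$, and it is at least $|\psi(y)-\psi(y')|$.

Let $F_{x,T}(u,v)$ be the least cost of a matching in this pseudometric. It satisfies the triangle inequality. A matching *cuts* a set if some edge has exactly one endpoint in the set. We write $u|_B$ for the points of $u$ that lie in $B$.

The following properties are immediate.

- **(F1)** Suppose the edges of a matching that have an endpoint in $B(x,T)$ have total length $L$. Then $F_{x,T}\le L$. Also, the radii $s\le T$ for which the matching cuts $B(x,s)$ have measure at most $L$.
- **(F2)** If $|x-a|\le T$, then $F_{x,T}\le F_{a,2T}$.
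- **(F3)** For a matching that attains $F_{x,T}(u,v)$, the radii $s\le T$ for which it cuts $B(x,s)$ have measure at most $F_{x,T}(u,v)$. If it does not cut $B=B(x,s)$ and $s\le T/2$, then $W_1(u|_B,v|_B)\le F_{x,T}(u,v)$.

The last statement holds because the pseudometric agrees with the norm on $B(x,T/2)$.

**Lemma 3.2.** *Let $T>0$, and suppose $F_{x,T'}(u,v)\le T'/16$ for all $T'\ge4T$. Then, in every optimal matching of $u$ and $v$, the edges with an endpoint in $B(x,T)$ have total length at most $F_{x,4T}(u,v)$.*

*Proof.* If $B(x,T)$ contains all the points, then $F_{x,4T}=W_1$ and the lemma holds. So it suffices to deduce the lemma for $T$ from the lemma for $2T$.

By the latter, the edges with an endpoint in $B(x,2T)$ have total length at most $F_{x,8T}\le T/2$. So the optimal matching cuts $B(x,s)$ for a set of $s\le2T$ of measure at most $T/2$. For a matching attaining $F_{x,4T}$, the corresponding measure is at most $T/4$.

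Choose $s\in[T,2T]$ such that neither matching cuts $B=B(x,s)$. The part of the optimal matching inside $B$ is itself optimal. Its length is $W_1(u|_B,v|_B)\le F_{x,4T}(u,v)$, by (F3). □

### 3.2 Repairing the Center of Attention

Every input may be atypical somewhere. We use local search to build one configuration that is typical everywhere.

Let $\mathrm{cost}(c)=\mathbb E_{v\sim P}W_1(c,v)$. A *splice* of $c$ replaces $c|_B$ by $u|_B$. Here $u$ is an input, $B$ is a ball centered at a data point, and $c|_B$ and $u|_B$ must have the same size.

**Algorithm 1:** `Repair`$(P)$

1. Let $\Delta_0$ be the least radius of a $W_1$-ball that is centered at an input and has probability at least $0.8$. Let $c_0$ be its center, and set $c=c_0$.
2. While some splice lowers $\mathrm{cost}(c)$ by more than $\Delta_0/k$, perform it.
3. Return $c$.

By the triangle inequality, every configuration $c$ satisfies
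$$\mathrm{cost}(c)-\mathrm{cost}(c_0)\ge0.6\,W_1(c,c_0)-2\Delta_0 .$$
Hence there are at most $2k$ splices, and the result satisfies $W_1(c,c_0)\le4\Delta_0$. The result consists of data points.

**Lemma 3.3.** *Let $c=$ `Repair`$(P)$. For every $x\in Y$ there is a set $G$ of inputs with $P(G)\ge0.9$ such that*
$$F_{x,T}(c,v)\le T/40\qquad\text{for all }v\in G\text{ and all }T\ge\rho_P(x).$$

*Proof.* First consider a data point $a$. By averaging, there is an input $u$ such that the set $G$ of inputs $v$ with $\rho_{(u,v)}(a)\le\rho_P(a)$ has probability at least $0.9$.

Let $v\in G$ and $T\ge\rho_P(a)$. By (3), the edges between $u$ and $v$ with an endpoint in $B(a,T)$ have total length at most $0.001T$. In particular, $F_{a,T}(u,v)\le0.001T$. We claim that
$$F_{a,T}(c,u)\le0.01T\qquad\text{for all }T\ge\rho_P(a).\tag{4}$$
This is clear for $T=0$ and for large $T$. So fix $T>0$ and assume (4) at all scales $T'\ge2T$.

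At these scales $F_{a,T'}(c,v)\le0.011T'$ for $v\in G$. Apply Lemma 3.2 to an optimal matching of $c$ and $v$. Its edges with an endpoint in $B(a,2T)$ have total length at most $0.088T$. For the matching of $u$ and $v$, the corresponding length is at most $0.002T$.

So for $s$ uniform in $[T,2T]$, the probability that either matching cuts $B(a,s)$ is at most $0.09$. We can therefore fix $s$ such that neither matching cuts $B=B(a,s)$, for all $v$ in a set $G'\subseteq G$ of probability at least $0.8$.

Now $c|_B$ and $u|_B$ have the same size. Put $E=W_1(c|_B,u|_B)$. By (F1), $F_{a,T}(c,u)\le E$. If $u|_B$ is empty, then $E=0$ and we are done.

Otherwise $u$ has a point in $B(a,2T)$. For $v\in G$, inequality (3) then gives $2000\,W_1(u,v)/k\le4T$. Hence $\Delta_0/k\le0.002T$.

Consider the splice of $u|_B$ into $c$. For $v\in G'$, it changes $W_1(c,v)$ by at most
$$W_1(u|_B,v|_B)-W_1(c|_B,v|_B)\le0.004T-E .$$
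For any other $v$, it changes $W_1(c,v)$ by at most $E$. Since the search has stopped,
$$-0.002T\le0.004T-0.6E .$$
Thus $E\le0.01T$, which proves (4). Consequently $F_{a,T}(c,v)\le0.011T$ for all $v\in G$ and $T\ge\rho_P(a)$.

For a general $x$, let $a$ be a nearest data point and use the same set $G$. If $T<|x-a|$, then $F_{x,T}(c,v)=0$. Otherwise $2T\ge\rho_P(x)+|x-a|\ge\rho_P(a)$, and (F2) gives $F_{x,T}(c,v)\le0.022T$. □

### 3.3 Collapsing the Disputed Regions

A point $x$ of the repaired configuration is determined only up to a small fraction of $\rho_P(x)$. We now replace it by a point that does not depend on this ambiguity.

**Definition 3.4.** *A ball $Q=B(x,t)$ with $t\ge0$ is a* seed *for $P$ if*
$$\Pr[\rho_\omega(x)\ge10t]\ge0.09\qquad\text{and}\qquad\Pr[Z_\omega\cap Q=\emptyset]\le0.02 .$$

Fix a seed $Q=B(x,t)$ and a *level* $\eta\in[0.01,0.05]$. We define a region, its masses and its center.

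**The region.** Start with $V=Q$. In each round, add to $V$ every $y\in Y$ such that
$$\Pr\big[\,|y-a|\le\rho_\omega(a)\text{ for some }a\in Z_\omega\cap V\,\big]\ge\eta .$$
A round depends only on which data points lie in $V$, so the process stops. The result $V=V_\eta(P,Q)$ is the least set that contains $Q$ and is closed under this rule.

**The masses.** For $a\in Z_\omega$, let $B_\omega(a)$ be the smallest ball attaining the maximum in the definition of $\rho_\omega(a)$. Its $\tau_\omega$-mass equals its radius plus $\rho_\omega(a)$.

Let $\nu_\omega$ be the restriction of $\tau_\omega$ to the union of the balls $B_\omega(a)$ over $a\in Z_\omega\cap V$. Let $M_\omega$ be its total mass. Put
$$D=\inf\{D'>0:\ \mathbb E\min(1,M_\omega/D')\le\eta/2\},\qquad N_\omega=\max(D,M_\omega).$$
Note that $D\le2\,\mathbb EM_\omega/\eta$.

**The center.** With the convention $0/0=0$, define
$$h_\omega=\frac1{N_\omega}\int(y-x)\,d\nu_\omega(y),\qquad b_\eta=x+\frac2\eta\,\mathbb Eh_\omega .$$
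If $D>0$, then $\mathbb E[M_\omega/N_\omega]=\eta/2$. In that case $b_\eta$ is a weighted average of data points, and it depends on $Q$ only through $V$.

Finally, we average over the level:
$$\Psi_P(Q)=50\int_{0.02}^{0.04}b_\eta\,d\eta .$$

**Claim 3.5.** *If two seeds $Q,Q'$ for $P$ intersect, then $\Psi_P(Q)=\Psi_P(Q')$.*

*Proof.* Let $B(x,t)$ be the larger seed. If $t=0$, the seeds are equal. Otherwise both lie in $B(x,3t)$.

With probability at least $0.07$, we have $\rho_\omega(x)\ge10t$ and $Z_\omega$ has a point $a$ in $Q$. Then $\rho_\omega(a)\ge7t$, so $B(a,\rho_\omega(a))$ contains $Q'$. Hence the region of $Q$ contains $Q'$. By symmetry, the two regions coincide at every level.

For the same pairs $\omega$ we have $M_\omega>0$. Since $0.07>\eta/2$, this gives $D>0$. So the centers coincide too. □

The next lemma bounds the extent of a region by its own mass.

**Lemma 3.6.** *We have $V\subseteq B(x,4D)$. Consequently, for every pair $\omega$ of configurations, $\nu_\omega$ is supported in $B(x,5N_\omega)$ and $|h_\omega|\le5M_\omega$.*

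*Proof.* Let $R=\sup_{y\in V}|y-x|$, and assume $R>0$. Say that $\omega$ *covers* a real number $s$ if $\big||a-x|-s\big|\le\rho_\omega(a)$ for some $a\in Z_\omega\cap V$.

Every $s\in(0,R)$ is covered with probability at least $\eta$. If $s<t$, then with probability at least $0.07$ there is a point $a\in Z_\omega\cap Q$ with $\rho_\omega(a)\ge9t$, and it covers $s$. If $s\ge t$, consider the first round that adds a point $y$ outside $B(x,s)$. The points $a$ used in that round lie in $B(x,s)$, so
$$0\le s-|a-x|\le|y-a|\le\rho_\omega(a).$$

Now fix $\omega$. For $a\in Z_\omega\cap V$, let $I_a$ be the interval with center $|a-x|$ and half-length $\tau_\omega(B_\omega(a))$. These intervals contain every $s$ covered by $\omega$. Moreover, $I_a$ contains $|y-x|$ for every $y\in B_\omega(a)$.

Choose a subfamily with the same union in which no number belongs to three intervals. Then no point belongs to three of the corresponding balls. So the union has length at most $4M_\omega$.

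Integrating over $s$ gives $\eta R\le\mathbb E\min(R,4M_\omega)$. By the definition of $D$, this implies $D\ge R/4$. The other statements follow, because each $B_\omega(a)$ with $a\in Z_\omega\cap V$ has radius at most $M_\omega$. □

**Lemma 3.7.** *Let $Q$ be a seed for both $P$ and $P'$, and let $\theta=\mathrm{TV}(P,P')\le1/400$. Then $|\Psi_P(Q)-\Psi_{P'}(Q)|=O(\theta\Delta)$.*

*Proof.* Call the pair $(V,D)$ a *state*. Write $(V,D)\preceq(V^*,D^*)$ if $V\subseteq V^*$ and $D\le D^*$.

For two such states grown from $Q$, we have $\nu_\omega\le\nu^*_\omega$ and $N_\omega\le N_\omega^*$. Lemma 3.6 gives
$$|h^*_\omega-h_\omega|\le5(M^*_\omega-M_\omega)+\Big(\frac1{N_\omega}-\frac1{N^*_\omega}\Big)5N_\omega M_\omega\le5(M^*_\omega-M_\omega)+5(N^*_\omega-N_\omega).\tag{5}$$
The second term is absent when $N_\omega=0$.

Passing from $P$ to $P'$ changes the expectation of a $[0,1]$-valued function of $\omega$ by at most $2\theta$. Apply this first to the rule defining $V$, and then to the definition of $D$. For $\eta\in[0.02,0.04]$ we obtain
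$$\mathrm{state}(P,\eta+4\theta)\preceq\mathrm{state}(P',\eta)\preceq\mathrm{state}(P,\eta-4\theta).$$
The state of $(P,\eta)$ lies between the same two states.

Let $H(\eta)=\mathbb E_P[M_\omega+N_\omega]$, evaluated in the state of $(P,\eta)$. This function is nonnegative, nonincreasing and $O(\Delta)$. Let $h_\omega$ and $h'_\omega$ belong to $(P,\eta)$ and $(P',\eta)$. Comparing both with $(P,\eta-4\theta)$ by means of (5), we get
$$\mathbb E_P|h_\omega-h'_\omega|\le10\,\big(H(\eta-4\theta)-H(\eta+4\theta)\big).$$
The integral of the right side over $[0.02,0.04]$ is at most $80\,\theta H(0.01)=O(\theta\Delta)$.

Finally, $|h'_\omega|=O(\Delta)$ by Lemma 3.6, so $|\mathbb E_Ph'_\omega-\mathbb E_{P'}h'_\omega|=O(\theta\Delta)$. Since $2/\eta\le100$, the lemma follows. □

### 3.4 Assembling the Mean: Proof of Theorem 3.1

Let $c=$ `Repair`$(P)$. For $x\in c$, put $Q_x=B(x,\rho_P(x)/10)$. We define
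$$\mathrm{mean}(P)=\{\Psi_P(Q_x):x\in c\},$$
with multiplicities.

**The balls $Q_x$ are seeds.** By the definition of $\rho_P$, we have $\Pr[\rho_\omega(x)\ge\rho_P(x)]>0.1$.

Let $v$ belong to the set $G$ of Lemma 3.3. Since $x\in c$, every matching of $c$ and $v$ cuts $B(x,s)$ for all $s<\mathrm{dist}(x,v)$. By (F3), $\mathrm{dist}(x,v)\le T/40$ for every positive $T\ge\rho_P(x)$. So $v$ meets $Q_x$, and $\Pr[Z_\omega\cap Q_x=\emptyset]\le0.01$.

These bounds have room to spare. They show that $Q_x$ is a seed for every $P'$ with $\mathrm{TV}(P,P')\le1/400$.

**Accuracy.** Lemma 3.6 gives $|\Psi_P(Q_x)-x|=O(\Delta)$. Also $W_1(c,c_0)\le4\Delta$. So $\mathrm{mean}(P)$ is within $W_\infty$-distance $O(\Delta)$ of every input. This proves the statement about point masses. It also proves the main inequality when $\mathrm{TV}(P,P')>1/400$.

**Stability.** Suppose $\theta=\mathrm{TV}(P,P')\le1/400$, and let $c'=$ `Repair`$(P')$. Consider an edge $(x,x')$ of an optimal matching of $c$ and $c'$. Put $t=\max(\rho_P(x),\rho_{P'}(x))$.

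Apply Lemma 3.3 at $x$ to both distributions. The two sets $G$ have a common element, so $F_{x,T}(c,c')\le T/20$ for all $T\ge t$. By Lemma 3.2, $|x-x'|\le T/20$ for every positive $T\ge t$. Hence $|x-x'|\le t/20$.

Let $Q'=B(x',\rho_{P'}(x')/10)$. Since $\rho_{P'}$ is 1-Lipschitz, one of $Q_x$ and $Q'$ has radius at least $0.095t$. So the two balls intersect. Both are seeds for $P'$, and Claim 3.5 and Lemma 3.7 give
$$|\Psi_P(Q_x)-\Psi_{P'}(Q')|=|\Psi_P(Q_x)-\Psi_{P'}(Q_x)|=O(\theta\Delta).$$
This holds for every edge of the matching, as required.

**Running time.** There are polynomially many distinct splices, and each is evaluated by minimum-weight matchings. To compute $b_\eta$ we only need the data points of $V$. The number $D$ is found by sorting the $M_\omega$. By (5), the function $\eta\mapsto b_\eta$ has total variation $O(\Delta)$. So a Riemann sum with $N$ terms approximates $\Psi_P$ to within $O(\Delta/N)$. □

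## 4 From a Stable Mean to a Good Aggregation

### 4.1 Discounting Outliers

We turn a list $z$ into a distribution $P_z$. Following [14], let the *$t$-radius* $r_z(v,t)$ be the distance from $v$ to its $t$-th nearest entry of $z$.

Put $t_0=\lfloor m/2\rfloor+2$ and $t_1=\lceil3m/5\rceil-1$. Let $\bar r_z(v)$ be the average of $r_z(v,t)$ over $t_0\le t\le t_1$. Since $m\ge40$, this average has at least $m/20$ terms.

Let $\kappa$ be the average of the $n=\lfloor m/2\rfloor$ smallest values among the $\bar r_z(z_i)$. Give entry $i$ the weight
$$w_i=\max(0,\ 2\kappa-\bar r_z(z_i)).$$
The total weight is at least $n\kappa$. If $\kappa>0$, let $P_z$ be proportional to these weights. If $\kappa=0$, a majority of the entries coincide, and we let $P_z$ be the point mass at their common value.

**Claim 4.1.** *Suppose at least $3m/5$ entries of $z$ lie in $\mathcal B(c,r)$, and $z'$ is a neighbor of $z$. Then $P_z$ is supported in $\mathcal B(c,5r)$. The union of the supports of $P_z$ and $P_{z'}$ has diameter at most $8r$. The product of this diameter and $\mathrm{TV}(P_z,P_{z'})$ is $O(r/m)$.*

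*Proof.* For $t_0-1\le t\le t_1+1$ and every $v$, we have $|r_z(v,t)-d(v,c)|\le r$. Also
$$r_z(v,t-1)\le r_{z'}(v,t)\le r_z(v,t+1).$$
Summing over $t$ and telescoping gives $|\bar r_z(v)-\bar r_{z'}(v)|\le40r/m$.

At least $n$ unchanged entries lie in $\mathcal B(c,r)$. For these, both $\bar r_z$ and $\bar r_{z'}$ are at most $2r$. So $\kappa,\kappa'\le2r$. An entry of positive weight has $\bar r_z\le4r$, and hence lies in $\mathcal B(c,5r)$.

In the average defining $\kappa$ or $\kappa'$, the changed entry can be replaced by one of these unchanged entries. This shows that
$$|\kappa-\kappa'|\le40r/m+2r/n\le45r/m .$$

Any two sets of $t_0$ indices share an unchanged index. Therefore $d(v,v')\le\bar r_z(v)+\bar r_{z'}(v')$, and the same holds with a single list in both terms. So the union of the supports has diameter at most $4\bar\kappa$, where $\bar\kappa=\max(\kappa,\kappa')$.

If $\kappa$ or $\kappa'$ is zero, then $\bar\kappa\le45r/m$ and we are done. Otherwise, each unchanged weight moves by at most $130r/m$, and the changed entry has weight at most $4r$ in each list. After normalization, $\mathrm{TV}(P_z,P_{z'})\le138r/(n\bar\kappa)$. □

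### 4.2 A Smooth Bound: Proof of Theorem 1.3

Let $g(z)$ be $\mathrm{mean}(P_z)$, computed with precision parameter $N=m$. Suppose at least $3m/5$ entries of $z$ lie in $\mathcal B(c,r)$. By Claim 4.1, the approximation error is $O(kr/m)$, both on $z$ and on its neighbors.

Apply (2) to $P_z$ and the point mass at $c$, and then to $P_z$ and $P_{z'}$. For an absolute constant $C$, this gives
$$d_{\mathsf W}(g(z),c)\le Ckr\qquad\text{and}\qquad LS_g(z)\le Ckr/m .$$

It remains to construct $S$. Let $R_z(t)$ be the least $R$ such that at least $t$ entries have $t$-radius at most $R$. For $t>m$, put $R_z(t)=\Lambda$. Define
$$S(z)=\frac{Ck}m\,\max_{j\ge0}\ e^{-\beta j}R_z(\lceil3m/5\rceil+j).$$
The term $j=0$ bounds $LS_g(z)$. Neighbors satisfy $R_{z'}(t)\le R_z(t+1)$, so $S$ is $\beta$-smooth.

If at least $2m/3$ entries lie in a ball of radius $r$, then $R_z(t)\le2r$ for all $t\le\lceil2m/3\rceil$. Every other term of the maximum has $j\ge m/15$. This gives the stated bound on $S$. □

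## 5 Applying the Stable Mean

### 5.1 Releasing Cluster Centers

Let $f$ be any estimator whose values lie in a subset of $\mathcal M_{k,\ell}$ of diameter $\Lambda>0$. Split the database into $m\ge40$ disjoint blocks, and let $z$ list the values of $f$ on the blocks.

**Corollary 5.1.** *For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-differentially private algorithm that runs in polynomial time given $z$ and has the following property. If at least $2m/3$ entries of $z$ lie in $\mathcal B(c,r)$, the expected distance from its output to $c$ is*
$$O\Big(kr+\frac{k\sqrt{k\ell\ln(2/\delta)}}{\epsilon m}\,\big(r+\Lambda e^{-\epsilon m/(60\ln(2/\delta))}\big)\Big).$$
*The algorithm is not given $r$.*

*Proof.* We use the standard method of privately bounding the local sensitivity [19]. Put $\beta=\epsilon/(4\ln(2/\delta))$. Draw $L\sim\mathrm{Lap}(1)$, and let
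$$\tilde S=S(z)\exp\big(\tfrac{2\beta}\epsilon(L+\ln(1/\delta))\big).$$
Since $\ln S$ has sensitivity at most $\beta$, the value $\tilde S$ is $\epsilon/2$-differentially private. Moreover, $\Pr[\tilde S<S(z)]=\delta/2$ and $\mathbb E\tilde S\le2S(z)$.

Add independent Gaussian noise of standard deviation $2\tilde S\sqrt{2\ln(3/\delta)}/\epsilon$ to every coordinate of $g(z)$. Release the resulting multiset.

The distribution of this multiset does not depend on how the points of $g(z)$ are ordered. So we may order $g(z)$ and $g(z')$ by a matching that attains $d_{\mathsf W}$. For each value $\tilde S\ge S(z)$, the Gaussian mechanism [7, Theorem A.1] then makes the two outputs $(\epsilon/2,\delta/2)$-indistinguishable. Composition gives privacy, and Theorem 1.3 gives the error bound. □

For $0<r\le\Lambda/2$, the error is $O(kr)$ once $m$ is a large enough multiple of $(\sqrt{k\ell\ln(2/\delta)}+\ln(2/\delta)\ln(\Lambda/r))/\epsilon$. This error does not depend on $\ell$, $\epsilon$ or $\delta$. With the center of attention, the error bound stays at $\sqrt{k\ell\ln(2/\delta)}\,r/\epsilon$ for every $m$.

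### 5.2 Extending Multiple-Valued Maps

Maps into the space of configurations are the $k$-valued functions of Almgren [1]. The usual extension theorems for such maps [5, 9] fill in spheres one dimension at a time, and lose a factor depending on $k$ at each step. With a stable mean, the factor is paid only once. We follow the averaging argument of Johnson, Lindenstrauss and Schechtman [12].

**Corollary 5.2.** *Let $X$ be an $n$-dimensional normed space, and let $A\subseteq X$ be closed and nonempty. Let $f$ be an $L$-Lipschitz map from $A$ to the configurations of $k$ points in any normed space, with the metric $d_{\mathsf W}$. Then $f$ has an $O(knL)$-Lipschitz extension to $X$.*

*Proof.* Let $t(x)=\mathrm{dist}(x,A)$. Choose a Borel map $p:X\setminus A\to A$ with $|p(y)-y|\le2t(y)$ that takes finitely many values on each compact set. Such a map is obtained from a locally finite cover by small balls.

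For $x\notin A$, let $P_x$ be the distribution of $f(p(y))$ for $y$ uniform in $B(x,t(x)/2)$. Set $f(x)=\mathrm{mean}(P_x)$. All the points $p(y)$ lie within $4t(x)$ of $x$. For $a\in A$, comparing $P_x$ with the point mass at $f(a)$ in (2) gives
$$d_{\mathsf W}(f(x),f(a))=O(kL)\,|x-a| .$$

Now let $x,x'\notin A$ with $t=t(x)\ge t(x')$, and put $s=|x-x'|$. If $s\ge t/4$, compare both values with $f(a)$ for a point $a\in A$ nearest to $x$. This gives distance $O(kLs)$.

If $s<t/4$, both sampling balls have radius at most $t/2$ and contain $B(x,(t-3s)/2)$. Hence
$$\mathrm{TV}(P_x,P_{x'})\le1-(1-3s/t)^n\le3ns/t .$$
The union of the supports has diameter $O(Lt)$, so (2) gives distance $O(knLs)$. □
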